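# Full Identification of Time-Reversible Operator Fractional Brownian Motion with Real Hurst Eigenvalues: $P+1$ Consecutive Octaves Always Suffice, and This Is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator fractional Brownian motion (OfBm) is the standard model of multivariate self-similarity. Its parameters can be fitted by non-linear regression of the wavelet spectrum, but the theory of this regression has had to assume that the fitted scales determine them. The present work settles this question in every dimension $P$, for time-reversible OfBm with real Hurst eigenvalues and a nonsingular spectral matrix. The wavelet spectrum at $P+1$ consecutive octaves always determines all the parameters, whatever the mixing, correlations, multiplicities and Jordan structure. By contrast, $P$ consecutive octaves do not always determine even the Hurst eigenvalues. On compact parameter sets and bounded time intervals, the covariance of the process is a Lipschitz function of the spectrum at $P+1$ octaves. Least-squares wavelet regression over such a set is therefore consistent everywhere, and it estimates the covariance at the uniform rate $N^{-1/2}$. With $P+2$ octaves the inversion has a closed form. This gives an estimator that needs no global optimization and is $\sqrt N$-consistent and asymptotically normal at every fixed parameter value.

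## 1 Introduction

**Self-similarity and wavelet regression.** The wavelet variance of fractional Brownian motion is a power law of the scale. Two scales determine it, and the Hurst exponent is estimated by a linear regression [14]. Operator fractional Brownian motion (OfBm) [7, 8] is the $P$-variate counterpart. It satisfies
$$\{Y(at)\}_{t\in\mathbb R}\overset{fdd}{=}\{a^HY(t)\}_{t\in\mathbb R},\qquad a>0,$$
for a $P\times P$ Hurst matrix $H$. Each entry of its wavelet spectrum mixes up to $P(P+1)/2$ power laws. How many scales determine the model?

Counting the zeros of the difference of two such mixtures shows that $P(P+1)$ octaves are enough. This bound is of little use, because each additional octave doubles the required length of the record. For ten channels it asks for 110 octaves.

**Multivariate identification.** Estimation is well understood in the absence of mixing [5]. For mixtures of independent sources with distinct exponents, the joint diagonalization of two octaves recovers the mixing matrix [4]. For correlated sources, wavelet eigenvalue regression [2, 3, 11] estimates the Hurst eigenvalues. It does so in a coarse-scale limit, hence more slowly than $N^{-1/2}$, and it recovers the mixing matrix under an orthogonality assumption.

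Frecon, Didier, Pustelnik and Abry [9] proposed fitting all the parameters at fixed octaves by non-linear regression. They solved the bivariate problem by Branch & Bound. Their asymptotic theory rests on an identifiability condition and a rank condition, numbered ii) and v) in [9]. The first asks a single octave to separate the parameters, which for dimensional reasons is impossible on an open subset of the full model. The second is supported there by a heuristic discussion.

A related question arises for linear dynamical systems observed through population snapshots. There, three snapshots can suffice when both means and covariances are available [1]. Wavelet coefficients have zero mean, and the aim here is a result without any genericity assumption.

**Goals, contributions and outline.** The model is time-reversible OfBm with real Hurst eigenvalues and a nonsingular spectral matrix. It is defined in Section 2, and its wavelet spectrum is described in Section 3. Section 4 contains three contributions.

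First, $P+1$ consecutive octaves identify every such process, and this number cannot be lowered. The underlying fact concerns matrices: *if two real $P\times P$ matrices $A,B$ have positive eigenvalues and $A^j(A^j)^*=B^j(B^j)^*$ for $j=1,\dots,P$, then $A=B$.*

Second, the same octaves determine the covariance with Lipschitz stability on compact parameter sets. This includes the points where the rank condition fails, and those points are characterized exactly.

Third, one more octave gives a closed-form inversion.

Section 5 derives the consequences for estimation. All proofs are in the Appendices.

Several ingredients have precedents. Commutants describe the symmetry groups of OfBm in [8]. The matrices $R_j$ of Appendix B are familiar from the theory of centered operators [13]. Bounding the amount of data by the length of a chain of stabilizers goes back to Singer [15]. Commutants are computed from small singular values in [12]. The new step is to use the positivity of the eigenvalues to obtain the sharp length of the chain.

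## 2 Operator fractional Brownian motion

### 2.1 Definitions

Throughout, $^*$ denotes the adjoint and $|\cdot|$ the Frobenius norm. We take $P\ge2$, the univariate case being elementary.

Let $\mathcal Q$ be the set of pairs $\Theta=(H,\Gamma)$ of real $P\times P$ matrices such that all eigenvalues of $H$ lie in the real interval $(0,1)$, and the spectral matrix $\Gamma$ is symmetric positive definite. The OfBm with parameter $\Theta$ is the centered Gaussian process with
$$\mathbb EY(s)Y(t)^*=\int_{\mathbb R}(e^{isx}-1)(e^{-itx}-1)\,|x|^{-H}\Gamma|x|^{-H^*}\frac{dx}{|x|}.\tag{1}$$
This is the time-reversible case of the representation in [7]. The class contains the mixtures of correlated fractional Brownian motions studied in [9, 11], for which $H=W\operatorname{diag}(h_1,\dots,h_P)W^{-1}$. Repeated eigenvalues and Jordan blocks are also allowed.

### 2.2 Properties

Let $V(t,\Theta)=\mathbb EY(t)Y(t)^*$. The covariance (1) equals $\frac12\{V(s,\Theta)+V(t,\Theta)-V(t-s,\Theta)\}$, so $V$ determines the law.

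For a real invertible matrix $T$, the process $TY$ has parameter $(THT^{-1},T\Gamma T^*)\in\mathcal Q$. The matrices $T$ for which $TY$ and $Y$ have the same law form the *symmetry group* $G(\Theta)$, which is compact [8, 10].

## 3 Wavelet analysis of OfBm

### 3.1 Multivariate wavelet transform

Let $\psi$ be a nonzero finite real signed measure with compact support, such that $\int\psi(dt)=\int t\,\psi(dt)=0$. Set
$$D(j,k)=2^{j/2}\int Y(2^j(t+k))\,\psi(dt).$$
When $\psi$ has a density, these are the usual wavelet coefficients. When $\psi$ is carried by the integers and $j\ge0$, they are computed exactly from discrete samples.

### 3.2 Wavelet spectrum

Write $L$ for the linear map $X\mapsto HX+XH^*$. Its eigenvalues lie in $(0,2)$. By (1), the wavelet spectrum is
$$E(2^j,\Theta):=\mathbb ED(j,k)D(j,k)^*=A^j\,[\kappa(L)\Gamma]\,(A^j)^*,\qquad A=2^{H+I/2},\tag{2}$$
where $\kappa(z)=\int|\widehat\psi(x)|^2|x|^{-z-1}dx$. The function $\kappa$ is analytic for $0<\Re z<2$ and positive on $(0,2)$. Thus $\kappa(L)$ is invertible. The matrices (2) are positive definite.

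Fix a first octave $j_1$ and abbreviate $E_j=E(2^{j_1+j},\Theta)$. Then
$$E_j=A^jE_0(A^j)^*,\qquad H=\log_2A-\tfrac12I,\qquad \Gamma=\kappa(L)^{-1}\big[A^{-j_1}E_0(A^{-j_1})^*\big].\tag{3}$$
Hence $(A,E_0)$ is a smooth reparametrization of $\Theta$, and $A$ has positive eigenvalues.

### 3.3 Empirical wavelet spectrum

For a sample size $N$, let $K_j=\lfloor N/2^j\rfloor$ and $S(2^j)=K_j^{-1}\sum_{k=1}^{K_j}D(j,k)D(j,k)^*$. For fixed $j_2\ge j_1$, collect the octaves $j_1,\dots,j_2$ into vectors $\mathbf S$ and $\mathbf E(\Theta)$. The next statement is standard (cf. [2]).

**Lemma 3.1.** *For $\Theta\in\mathcal Q$, the vector $\sqrt N(\mathbf S-\mathbf E(\Theta))$ converges in law to a centered Gaussian vector $\mathbf Z$. For compact $\Xi\subset\mathcal Q$, one has $\sup_{\Theta\in\Xi}\mathbb E|\mathbf S-\mathbf E(\Theta)|^2=O(1/N)$.*

## 4 Full identification from finitely many octaves

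### 4.1 The exact number of octaves

**Theorem 4.1.**

*(a) If $\Theta,\Theta'\in\mathcal Q$ have the same wavelet spectrum at $P+1$ consecutive octaves, then $\Theta=\Theta'$.*

*(b) For any $P$ consecutive octaves, there are $\Theta,\Theta'\in\mathcal Q$ with the same wavelet spectrum at these octaves and different sets of Hurst eigenvalues. The eigenvalues can be taken simple and arbitrarily close to any given $h\in(0,1)$.*

**Corollary 4.2.** *Let $\Theta\in\mathcal Q$, and split the channels of $Y$ into two groups. If the wavelet cross-spectrum between the groups vanishes at $P+1$ consecutive octaves, then the groups are independent processes. This can fail with $P$ octaves.*

**Remark 4.3.** The following points are justified in Appendix F.

(i) For Lebesgue-almost every $\Theta\in\mathcal Q$, four consecutive octaves suffice. The difficulty lies in covering every $\Theta$. By (b), exceptional values accumulate at models with equal Hurst exponents, so they cannot be ignored in uniform statements.

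(ii) Positivity of the eigenvalues of $A$ is essential. For general invertible real $A$, even $2P-1$ consecutive terms of the sequence $A^jE_0(A^j)^*$ need not determine the next one.

### 4.2 Stability

**Theorem 4.4.** *Let $\Theta\in\mathcal Q$ and $j_2\ge j_1+P$. The kernel of the differential of $\mathbf E$ at $\Theta$ has dimension $\dim G(\Theta)$. Thus the differential is injective if and only if $G(\Theta)$ is finite. This holds whenever the Hurst eigenvalues are distinct.*

When no entry of the spectrum vanishes, as is assumed in [9], injectivity is the rank condition v) of that paper. When $G(\Theta)$ is infinite, for instance at $H=hI$, the rank condition fails for any number of octaves. The covariance is nevertheless stably determined.

**Theorem 4.5.** *For every compact $\Xi\subset\mathcal Q$ and $t_0>0$, there is a constant $C$ such that, for all $\Theta,\Theta'\in\Xi$,*
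$$\sup_{|t|\le t_0}|V(t,\Theta)-V(t,\Theta')|\le C\max_{j_1\le j\le j_1+P}|E(2^j,\Theta)-E(2^j,\Theta')|.$$

### 4.3 Closed-form inversion

**Inputs.** The matrices $E_0,\dots,E_{P+1}$ and a threshold $\eta\ge0$.

**Normalization.** Set $\bar E_j=E_0^{-1/2}E_jE_0^{-1/2}$ and $R=\bar E_1^{1/2}$.

**Projection.** Consider the linear map on real $P\times P$ matrices
$$\mathcal L(B)=\big(B\,\bar E_{j+1}\bar E_j^{-1}-\bar E_{j+2}\bar E_{j+1}^{-1}\,B\big)_{j=0,\dots,P-1}.$$
Let $B_0$ be the orthogonal projection of the identity matrix onto the span of the right singular vectors of $\mathcal L$ with singular values at most $\eta$.

**Output.** Let $Q$ be the orthogonal polar factor of $R^{-1}B_0$. Set $A=E_0^{1/2}RQE_0^{-1/2}$, and obtain $(H,\Gamma)$ from (3) with the principal logarithm.

The main cost is one singular value decomposition of a $P^3\times P^2$ matrix.

**Theorem 4.6.** *For every $\Theta\in\mathcal Q$, this procedure with $\eta=0$ returns $\Theta$.*

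## 5 Asymptotic theory

Let $\Theta_0$ be the true parameter. The dimension and the octaves are fixed, and $N\to\infty$.

### 5.1 Non-linear wavelet regression

For compact $\Xi\subset\mathcal Q$, let $\widehat\Theta_N$ be a measurable minimizer over $\Xi$ of
$$C_N(\Theta)=|\mathbf S-\mathbf E(\Theta)|^2.$$
The criterion in [9] compares the logarithms of the absolute values of the entries. Signs are kept here, since absolute values cannot detect a change of sign of one channel.

**Theorem 5.1.** *Let $j_2\ge j_1+P$.*

*(a) For every $\Theta_0\in\Xi$, $\widehat\Theta_N\to\Theta_0$ in probability.*

*(b) For every $t_0>0$,*
$$\sup_{\Theta_0\in\Xi}\mathbb E\sup_{|t|\le t_0}|V(t,\widehat\Theta_N)-V(t,\Theta_0)|^2=O(1/N).$$

*(c) Suppose that $\Theta_0$ has distinct Hurst eigenvalues and is interior to $\Xi$. Let $\mathbf J$ be the differential of $\mathbf E$ at $\Theta_0$. Then $\sqrt N(\widehat\Theta_N-\Theta_0)$ converges in law to $(\mathbf J^*\mathbf J)^{-1}\mathbf J^*\mathbf Z$.*

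With one octave fewer, $C_N$ takes the same value at the two parameters of Theorem 4.1(b), for every sample.

### 5.2 Estimation without global optimization

Take $j_2=j_1+P+1$. Let $\widetilde\Theta_N$ be the output of Section 4.3 applied to the empirical spectrum with $\eta=N^{-1/4}$. It is given an arbitrary value if a step is undefined.

**Theorem 5.2.** *For every fixed $\Theta_0\in\mathcal Q$, $\sqrt N(\widetilde\Theta_N-\Theta_0)$ converges in law to a centered, possibly degenerate, Gaussian vector. Under the assumptions of Theorem 5.1(c), one Gauss–Newton step for $C_N$ from $\widetilde\Theta_N$ gives $\widehat\Theta_N+o_{\mathbb P}(N^{-1/2})$.*

**Remark 5.3.** Theorem 5.2 is not claimed to be uniform in $\Theta_0$. At a repeated Hurst eigenvalue, the estimated matrix may have non-real eigenvalues.

## 6 Conclusion

For time-reversible OfBm with real Hurst eigenvalues and a nonsingular spectral matrix, the rule that two scales determine a power law becomes a rule of $P+1$ consecutive octaves. Wavelet regression then needs no identifiability assumption, and its rank condition reduces to the finiteness of the symmetry group. With $P+2$ octaves and distinct Hurst eigenvalues, its first-order accuracy is attained without global search.

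The constant in Theorem 4.5 comes from a compactness argument and is not explicit. Its growth with $P$, and the finite-sample performance of the closed-form estimator, are not studied here.

## Appendix A. Chains of matrix algebras

An *algebra* means a unital $*$-subalgebra of the complex matrices $M_P$. We write $\operatorname{alg}(\cdot)$ and $\vee$ for generated algebras.

An algebra $\mathcal B$ splits $\mathbb C^P$ into orthogonal isotypic *components* $\mathbb C^{d_i}\otimes\mathbb C^{m_i}$. It acts as $\bigoplus M_{d_i}\otimes I$, and its commutant is $\bigoplus I\otimes M_{m_i}$. We call $d_i$ the degree and $m_i$ the multiplicity. A *block* is a component of degree at least 2.

Let $\mathcal N(\mathcal B)$ be the sum of the blocks. Its orthogonal complement is spanned by the common eigenvectors of $\mathcal B$, so $\mathcal N(\mathcal B)$ increases with $\mathcal B$. Define
$$\delta(\mathcal B)=\sum_{d_i\ge2}\big((d_i-2)m_i+1\big),\quad\text{so that}\quad P-\delta(\mathcal B)=\sum_{d_i=1}m_i+\sum_{d_i\ge2}(2m_i-1).\tag{4}$$
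Thus $\delta(\mathcal B)\le P-1$, with equality only for $\mathcal B=M_P$.

**Lemma A.1.** *Let $\mathcal B\subset\widetilde{\mathcal B}$. Then $\delta(\mathcal B)\le\delta(\widetilde{\mathcal B})$. In case of equality, the two algebras have the same blocks and the same restriction to $\mathcal N(\mathcal B)$. If the difference is 1, then one of the following occurs, and all other blocks are unchanged:*

- *a cut: one block splits into two blocks of the same degree;*
- *a birth: a new block of degree 2 appears, orthogonal to $\mathcal N(\mathcal B)$;*
- *a growth: a block of multiplicity one gains one dimension and keeps multiplicity one;*
- *a merger: two blocks of multiplicity one form a single block of multiplicity one.*

*Proof.* Let $\mathcal B$ have $r$ blocks. Index the blocks of $\widetilde{\mathcal B}$ by $l$, with multiplicities $n_l$. On restriction to $\mathcal B$, the $l$-th irreducible module splits into $u_l$ irreducible summands of dimension at least 2 and $v_l$ lines. Then $2u_l+v_l\ge2$, and counting dimensions gives
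$$\delta(\widetilde{\mathcal B})-\delta(\mathcal B)=\underbrace{\sum_l(n_l-1)(2u_l+v_l-2)}_{\Lambda_1}+\underbrace{\sum_l(u_l+v_l-1)}_{\Lambda_2}+\underbrace{\sum_lu_l-r}_{\Lambda_3}.$$
All three terms are nonnegative. The condition $\Lambda_2=0$ says that all these restrictions are irreducible, and it implies $\Lambda_1=0$. The condition $\Lambda_3=0$ says that the irreducible module of each block of $\mathcal B$ occurs exactly once among the summands. This settles the equality case.

If the difference is 1, one possibility is $\Lambda_3=1$, which is a cut. Otherwise $\Lambda_2=1$, and exactly one $l$ has $(u_l,v_l)=(0,2)$, $(1,1)$ or $(2,0)$. In the last two cases $\Lambda_1=0$ forces $n_l=1$. These are the other three alternatives. $\square$

Fix a unitary $Q$, and put $\sigma(X)=QXQ^*$ and $\mathcal B^+=\mathcal B\vee\sigma\mathcal B$. Call a subspace $X$ *sliding* if $QX$ is neither equal nor orthogonal to $X$.

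**Lemma A.2.**

*(a) If $\delta(\mathcal B^+)=\delta(\mathcal B)$, then $\mathcal N(\mathcal B)$ is $Q$-invariant.*

*(b) Suppose that $\delta(\mathcal B^+)=\delta(\mathcal B)+1$, and that $\mathcal B$ has one or two blocks, all sliding. Then $\mathcal B^+$ has exactly one block, of multiplicity one.*

*Proof.* (a) Apply Lemma A.1 to $\mathcal B\subset\mathcal B^+$ and to $\sigma\mathcal B\subset\mathcal B^+$. This gives $\mathcal N(\mathcal B)=\mathcal N(\mathcal B^+)=Q\mathcal N(\mathcal B)$.

(b) Suppose that a sliding block $X$ of $\mathcal B$ is also a block of $\mathcal B^+$. Its projection is central in $\mathcal B^+$, so it commutes with the projection onto $QX$. Hence $X\cap QX$, $X\cap(QX)^\perp$ and $X^\perp\cap QX$ are all nonzero. For the inclusion $\sigma\mathcal B\subset\mathcal B^+$, the first two give $\Lambda_2\ge1$, and the first and third give $\Lambda_3\ge1$. This is impossible, since the difference is 1.

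So every block of $\mathcal B$ changes. With two blocks, only a merger does this. With one block $X$, a birth is excluded. A cut is also excluded, because $\mathcal N(\mathcal B^+)\supset X+QX\ne X$. Only a growth remains. $\square$

Now let $R$ be normal, with $\operatorname{alg}(R,Q)=M_P$, and set $R_j=\sigma^j(R)$. Then $R$ is not scalar, and
$$\text{no nonzero proper subspace is invariant under both $Q$ and some $R_j$.}\tag{5}$$

For an eigenvalue $a$ of $R$, let $e_a^{(n)}$ be the orthogonal projection onto $\bigcap_{0\le j<n}\ker(R_j-a)$, and put $e_a=e_a^{(1)}$. Set
$$\mathcal N_a^{(n)}=\mathcal N\big(\operatorname{alg}(e_a^{(n)},\sigma e_a^{(n)})\big).$$
Let $t_a\in\{1,2,\dots,\infty\}$ be the least $n$ such that $Q\mathcal N_a^{(n)}$ is not orthogonal to $\mathcal N_a^{(n)}$.

**Lemma A.3.** *If $\operatorname{tr}(Qe_a)\ne0$, then $t_a\le\operatorname{rank}e_a$. In that case, for every unitary $U$ commuting with $R_0,\dots,R_{t_a-1}$,*
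$$\operatorname{tr}(QUe_a)=\operatorname{tr}(QUe_a^{(t_a)}).$$

*Proof.* Let $n<t_a$, let $f=e_a^{(n)}$, and let $\pi$ project onto $\mathcal N_a^{(n)}$. The projections $f$ and $\sigma(f)$ commute on the kernel of $\pi$, and this kernel contains the intersection of their ranges. Therefore
$$f\sigma(f)=e_a^{(n+1)}+\pi f\sigma(f)\pi.$$
If a unitary $U$ commutes with $R_0,\dots,R_n$, then $QUf=\sigma(f)QU$ and $\pi QU\pi=0$. Hence
$$\operatorname{tr}(QUf)=\operatorname{tr}(QUf\sigma(f))=\operatorname{tr}(QUe_a^{(n+1)}).$$
Iterating this proves the trace identity.

If $e_a^{(n+1)}=e_a^{(n)}$, the range of this projection is $Q$-invariant, so it is zero by (5). The ranks thus decrease strictly until they vanish. If $t_a>\operatorname{rank}e_a$, the iteration with $U=I$ gives $\operatorname{tr}(Qe_a)=0$. $\square$

The next lemma converts the positivity of eigenvalues into information on traces.

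**Lemma A.4.** *Let $R$ be positive definite and not scalar, with eigenprojections $e_a$. Let $Q_1,\dots,Q_r$ be unitary matrices such that each $RQ_i$ has positive eigenvalues. Then $w_a=\sum_i\operatorname{tr}(Q_ie_a)$ is nonzero for at least two eigenvalues $a$.*

*Proof.* The $rP$ eigenvalues have sum $\sum_aaw_a$, and their reciprocals have sum $\sum_aa^{-1}\bar w_a$. By the Cauchy–Schwarz inequality, the product of these sums is at least $(rP)^2$. If at most one $w_a$ were nonzero, the product would be $|w_a|^2\le(r\operatorname{rank}e_a)^2<(rP)^2$. $\square$

## Appendix B. The length of the chain

Let $A$ have positive eigenvalues. Write $A=RQ$, with $R=(AA^*)^{1/2}$ and $Q$ unitary, and put $R_j=\sigma^j(R)$. Then $A^j=R_0\cdots R_{j-1}Q^j$, so
$$A^j(A^j)^*=R_0\cdots R_{j-2}R_{j-1}^2R_{j-2}\cdots R_0.\tag{6}$$
Consequently, $(A^j(A^j)^*)_{1\le j\le k+1}$ and $(R_j)_{0\le j\le k}$ are smooth functions of each other. They generate the same algebra $\mathcal A_k$, and $\mathcal A_{k+1}=\mathcal A_k^+$. Let $\mathcal C_k$ be the commutant of $\mathcal A_k$, and $\mathcal C$ that of $\{A,A^*\}$.

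**Proposition B.1.** *Let $A$ be real with positive eigenvalues.*

*(a) $\mathcal C_{P-1}=\mathcal C$.*

*(b) Every real skew-symmetric matrix in $\mathcal C_{P-2}$ belongs to $\mathcal C$.*

*(c) If $U\in\mathcal C_{P-2}$ is real orthogonal and $AU$ has positive eigenvalues, then $U=I$.*

*Proof.* In Steps 1–3, $A$ may be complex.

**Step 1: the end of the chain.** The algebra $\mathcal A_\infty=\bigcup_k\mathcal A_k$ is $\sigma$-invariant, and so is its commutant. For $c$ in this commutant, $AcA^{-1}=R\sigma(c)R^{-1}=\sigma(c)$. The map $c\mapsto AcA^{-1}$ has positive eigenvalues, while $\sigma$ is unitary. So $\sigma$ is the identity on the commutant, which therefore equals $\mathcal C$. Thus $\mathcal A_\infty=\operatorname{alg}(R,Q)$.

Note also that $\mathcal A_{k+1}=\mathcal A_k$ implies $\mathcal A_k=\mathcal A_\infty$.

**Step 2: the irreducible case.** Assume $\mathcal A_\infty=M_P$. Lemmas A.4 and A.3 give distinct eigenvalues $a,b$ of $R$ with $s:=t_a\le t:=t_b$ and $s+t\le P$. Set $k_0=1$ if $s=1$, and $k_0=s+t-2$ otherwise. We claim that
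$$\delta(\mathcal A_{k_0})\ge k_0.\tag{7}$$

For $s=1$, this holds because $\mathcal N_a^{(1)}\neq0$. For $s\ge2$, put
$$f=e_a^{(s)},\qquad g=e_b^{(t)},\qquad\Omega=\bigcap_{j=s-1}^{t-1}\ker(R_j-b).$$
For $1\le n\le s-1$, let $\mathcal F_n=\operatorname{alg}(f,\dots,\sigma^nf)$ and $\mathcal G_n=\operatorname{alg}(g,\dots,\sigma^ng)$.

The ranges of these shifts of $f$ lie in $\ker(R_{s-1}-a)$. The ranges of these shifts of $g$ lie in $\Omega$. So $\mathcal N(\mathcal F_n)$ and $\mathcal N(\mathcal G_n)$ are nonzero subspaces of eigenspaces of $R_{s-1}$. By (5) they are not $Q$-invariant, and Lemma A.2(a) gives
$$1\le\delta(\mathcal F_1)<\dots<\delta(\mathcal F_{s-1}),\qquad1\le\delta(\mathcal G_1)<\dots<\delta(\mathcal G_{s-1}).\tag{8}$$

Next let $\mathcal H_0=\operatorname{alg}(\mathcal F_{s-1},R_{s-1})$ and $\mathcal H_{n+1}=\mathcal H_n^+$. For $n\le t-s$, the generators of $\mathcal H_n$ are of two kinds:

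- matrices $R_j$ with $s-1\le j\le t-1$, which act on $\Omega$ as the scalar $b$;
- projections $\sigma^if$ with $0\le i\le t-1$, which vanish on $\Omega$ because $[i,i+s-1]$ meets $[s-1,t-1]$ and $a\neq b$.

Thus $\mathcal N(\mathcal H_n)$ is nonzero, orthogonal to $\Omega\ne0$, and $R_{s-1}$-invariant. By (5) it is not $Q$-invariant, so
$$\delta(\mathcal F_{s-1})\le\delta(\mathcal H_0)<\dots<\delta(\mathcal H_{t-s}).\tag{9}$$

The algebra $\mathcal J=\mathcal H_{t-s}\vee\mathcal G_{s-1}$ is contained in $\mathcal A_{k_0}$, and it contains the projection onto $\Omega$. It acts as $\mathcal G_{s-1}$ on $\Omega$ and as $\mathcal H_{t-s}$ on $\Omega^\perp$. Hence
$$\delta(\mathcal A_{k_0})\ge\delta(\mathcal J)=\delta(\mathcal H_{t-s})+\delta(\mathcal G_{s-1})\ge(t-1)+(s-1),\tag{10}$$
which proves (7).

Suppose that $k\ge k_0$ and $\delta(\mathcal A_{k+1})=\delta(\mathcal A_k)$. Then $\mathcal N(\mathcal A_k)=\mathbb C^P$ by Lemma A.2(a) and (5). By Lemma A.1, $\mathcal A_k=\mathcal A_{k+1}$, so $\mathcal A_k=M_P$. From $k_0$ on, $\delta(\mathcal A_k)$ therefore increases strictly until $\mathcal A_k=M_P$. With (7), this gives $\mathcal A_{P-1}=M_P$.

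**Step 3: the reducible case.** Split $\mathbb C^P$ orthogonally into irreducible subspaces for $\mathcal A_\infty$, and let $d<P$ be their largest dimension. By Step 2, $\mathcal A_{d-1}$ acts as the full matrix algebra on each of them. On those of dimension one, $Q=1$. So for $k\ge d-1$,
$$\delta(\mathcal A_k)\ge d-1,\quad\text{and $Qv=v$ for every common eigenvector $v$ of $\mathcal A_k$.}\tag{11}$$

If $\delta(\mathcal A_{k+1})=\delta(\mathcal A_k)$ for such a $k$, the two algebras agree on $\mathcal N(\mathcal A_k)$. They also agree on its complement, where $Q=I$, so they are equal. Since $\delta(\mathcal A_\infty)\le P-2$, it follows that $\mathcal A_{P-2}=\mathcal A_\infty$. This completes the proof of (a).

Whenever $\mathcal A_{P-2}=\mathcal A_\infty$, (b) is immediate. So is (c): the matrix $U$ commutes with $A$, so its eigenvalues are ratios of positive numbers, and $U=I$.

**Step 4: chains of maximal length.** It remains to treat real $A$ with $\mathcal A_{P-2}\ne\mathcal A_\infty=M_P$. We show that $\mathcal C_{P-2}=\operatorname{span}(p,I-p)$ for a real orthogonal projection $p$ of one of two types:

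- (I) $p$ has rank one;
- (II) $s\ge2$, $s+t=P$, and $p$ projects onto $\Omega$.

For $P=2$, type (I) is clear. Let $P\ge3$. Then $k_0\le P-2$, and Step 2 forces
$$\delta(\mathcal A_k)=k\qquad(k_0\le k\le P-1).\tag{12}$$

Suppose that, for some $k$ with $k_0\le k<P-2$, the algebra $\mathcal A_k$ has one or two blocks, all sliding. By Lemma A.2(b) and (12), $\mathcal A_{k+1}$ has a single block, of multiplicity one and dimension $k+2<P$. This block contains a sliding subspace and is not $Q$-invariant by (5), so it is sliding. By induction, $\mathcal A_{P-2}$ has a block of degree $P-1$. Its projection is real, because $\mathcal A_{P-2}$ is closed under complex conjugation. This gives type (I).

*Case $s\ge2$.* By (12), equality holds in (10). So in (8) and (9) the weak inequalities are equalities, and the strict ones are steps of size one.

The algebras $\mathcal F_1$ and $\mathcal G_1$ each have a single block. These blocks are sliding, by the definition of $s$ and $t$ and the non-invariance shown in Step 2. Lemmas A.1 and A.2(b), with the same non-invariance, propagate this property along (8) and (9). Thus $\mathcal J$, and hence $\mathcal A_{k_0}$, has exactly two blocks. Both are sliding, and they lie in $\Omega$ and $\Omega^\perp$ respectively.

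If $k_0<P-2$, we obtain type (I). If $k_0=P-2$, then (4) shows that the two blocks have multiplicity one and fill the space. This is type (II).

*Case $s=1$.* Since $\delta(\mathcal A_1)=1$, the only block of $\mathcal A_1$ is $\mathcal N_a^{(1)}$, and it has degree 2. For $P=3$ this is type (I). For $P\ge4$, if the block is a proper subspace, then it is sliding and we again obtain type (I). Step 5 excludes the remaining possibility.

**Step 5: the case $\mathcal A_1\cong M_2\otimes I_n$, with $P=2n\ge4$, is impossible.** Here $R$ has two eigenvalues $a,b$, each of multiplicity $n$. Moreover $e_a\sigma(e_a)e_a=\cos^2\!\phi\;e_a$ for some $0<\phi<\pi/2$.

In real orthonormal bases of the two eigenspaces, the first block column of $Q$ therefore consists of $\cos\phi$ and $\sin\phi$ times orthogonal matrices. After a change of the second basis, these two orthogonal matrices coincide, and
$$R=\begin{pmatrix}aI&0\\0&bI\end{pmatrix},\qquad Q=\begin{pmatrix}\cos\phi\,I&-\sin\phi\,I\\\sin\phi\,I&\cos\phi\,I\end{pmatrix}\begin{pmatrix}Q_1&0\\0&ZQ_1\end{pmatrix},$$
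with $Q_1,Z$ real orthogonal. Since $\det A>0$, we have $\det Z=1$. By Lemma A.4, both $\operatorname{tr}Q_1$ and $\operatorname{tr}(ZQ_1)$ are nonzero.

An algebra containing $M_2\otimes I$ is $M_2$ tensored with the algebra generated by the $n\times n$ entries of its elements. Since $\mathcal A_{k+1}=\mathcal A_1\vee\sigma\mathcal A_k$, induction gives
$$\mathcal A_{l+2}=M_2\otimes\mathcal Z_l,\qquad\mathcal Z_l=\operatorname{alg}(Q_1^iZQ_1^{-i}:0\le i\le l).$$
In particular $\operatorname{alg}(Z,Q_1)=M_n$. If $n=2$, then $Z$ is a rotation, and so is $Q_1$ because its trace is nonzero. They commute, which is a contradiction. So $n\ge3$.

The blocks of $\mathcal A_1$ already fill the space. By (12), each step from $\mathcal A_1$ to $\mathcal A_{P-1}$ is therefore a cut or a merger. A cut lowers $\dim\mathcal C_k$ by at least 2, and a merger lowers it by 1. These drops are nonincreasing in $k$, because $\mathcal C_{k+1}=\mathcal C_k\cap\sigma\mathcal C_k$ gives an embedding
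$$\mathcal C_k/\mathcal C_{k+1}\hookrightarrow\sigma\mathcal C_{k-1}/\sigma\mathcal C_k.$$
So all cuts come first. Mergers involve only blocks of multiplicity one, so there are exactly $n-1$ cuts. Consequently $Z$ has exactly two eigenvalues, and $\mathcal Z_{n-2}$ is commutative.

Apply Lemma A.3 to the pair $(Z,Q_1)$. Every eigenvalue $\omega$ of $Z$ with $\operatorname{tr}(Q_1e_\omega)\ne0$ satisfies $\operatorname{rank}e_\omega\ge t_\omega\ge n-1$. Such an eigenvalue exists since $\operatorname{tr}Q_1\ne0$, and it is unique since $n\ge3$.

The two eigenvalues of $Z$ thus have unequal multiplicities $n-1$ and $1$, so they are real. Then $\det Z=1$ forces $\omega=-1$. It follows that $\operatorname{tr}(ZQ_1)=-\operatorname{tr}Q_1$, and
$$\operatorname{tr}A\,\operatorname{tr}A^{-1}=\cos^2\!\phi\,(\operatorname{tr}Q_1)^2(a-b)(a^{-1}-b^{-1})<0.$$
This contradicts the positivity of the eigenvalues of $A$.

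**Step 6: conclusion.** All elements of $\operatorname{span}(p,I-p)$ are symmetric, which proves (b).

In (c), the candidates other than $I$ are $U=-I$ and $U=\pm(2p-I)$. By Lemma A.4 applied to $Q$ and $QU$, the number $w_\lambda=\operatorname{tr}(Q(I+U)e_\lambda)$ must be nonzero for two eigenvalues $\lambda$ of $R$. This excludes $U=-I$.

In type (I), $U=I-2p$ is excluded by $\det U>0$. For $U=2p-I$ we have $w_\lambda=2\operatorname{tr}(Qpe_\lambda)$. The range of $p$ is an eigenline of $R$, so at most one $w_\lambda$ is nonzero.

In type (II), $\operatorname{rank}e_a+\operatorname{rank}e_b\ge s+t=P$, so $a$ and $b$ are the only eigenvalues of $R$. Lemma A.3 gives $w_a=\operatorname{tr}(Q(I+U)f)$ and $w_b=\operatorname{tr}(Q(I+U)g)$. Now $I+U$ is $2p$ or $2(I-p)$, while $pf=0$ and $pg=g$. So one of $w_a,w_b$ vanishes.

In both types, only $U=I$ remains. $\square$

## Appendix C. Proofs of Theorems 4.1, 4.4 and 4.6

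**Theorem 4.1(a).** Let $(A,E_0)$ and $(A',E_0)$ be the two parameters. After a linear change of coordinates, $E_0=I$. By (6), $R_j'=R_j$ for $j\le P-1$.

Put $U=Q^*Q'$, so that $A'=AU$. For $j\le P-2$,
$$QUR_jU^*Q^*=R'_{j+1}=R_{j+1}=QR_jQ^*.$$
Thus $U\in\mathcal C_{P-2}$, and Proposition B.1(c) gives $A'=A$. By (3), $\Theta'=\Theta$. $\square$

**Theorem 4.1(b).** Let $\rho=2^{h+1/2}$ and $\lambda_p=\rho(1-p\varepsilon)$ for $p=1,\dots,P$, with $\varepsilon>0$ small. Let $A=\operatorname{diag}(\lambda_p)$ and $u_j=A^j(1,\dots,1)^*$. The vectors $u_0,\dots,u_{P-1}$ form a basis. Set
$$E_0=\sum_{j\ge0}\rho^{-2j-2}u_ju_j^*=\Big(\frac1{\rho^2-\lambda_p\lambda_q}\Big)_{p,q},\qquad\text{so that}\qquad E_{j+1}=\rho^2E_j-u_ju_j^*.\tag{13}$$
As $\varepsilon\to0$, $A\to\rho I$ and $\varepsilon E_0\to\rho^{-2}(1/(p+q))_{p,q}$, which is positive definite. So (3) defines $\Theta\in\mathcal Q$ for small $\varepsilon$. Fix such an $\varepsilon$.

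The real matrices $U$ that satisfy $UE_0U^*=E_0$ and fix $u_0,\dots,u_{P-3}$ form a copy of $O(2)$. By (13), they satisfy $UE_jU^*=E_j$ for $j\le P-2$. So $B=AU$ satisfies $B^jE_0(B^j)^*=E_j$ for $j\le P-1$. For $U$ near $I$, the pair $(B,E_0)$ defines $\Theta'\in\mathcal Q$ with simple eigenvalues.

Suppose that $B$ has the same eigenvalues as $A$. Define $T$ by $Tu_j=B^ju_0$ for $j<P$. The Cayley–Hamilton theorem gives $TA=BT$. Since $\rho^2E_0-BE_0B^*=u_0u_0^*$,
$$TE_0T^*=\sum_{j\ge0}\rho^{-2j-2}B^ju_0(B^ju_0)^*=E_0.$$
Also, $T$ fixes $u_0,\dots,u_{P-2}$. So $T$ is either the identity or the reflection $T_0$ in their span, for the inner product defined by $E_0^{-1}$. Hence at most two values of $U$ leave the eigenvalues unchanged. $\square$

**Corollary 4.2.** Let $T$ change the sign of one group of channels. Then $TY$ and $Y$ have the same spectrum at $P+1$ consecutive octaves, hence the same law. All cross-covariances therefore vanish.

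For sharpness, take the example (13) in coordinates that diagonalize $T_0$. This reflection preserves $E_0,\dots,E_{P-1}$, so one channel has zero cross-spectrum with the others at these $P$ octaves. Under independence, $T_0$ would be a symmetry of $Y$, so it would commute with $A$ by Theorem 4.1(a). Since it fixes the cyclic vector $u_0$, it would be the identity. $\square$

**Theorem 4.4.** Choose coordinates with $E_0=I$ at the given point, and write a tangent vector as $(A\Delta,\dot E_0)$. Then
$$\dot E_{j+1}=A(\dot E_j+\Delta E_j+E_j\Delta^*)A^*.$$
Thus $\dot E_0=\dots=\dot E_P=0$ if and only if $\dot E_0=0$ and $\Delta$ is a real skew-symmetric element of $\mathcal C_{P-2}$. By Proposition B.1(b), $\Delta$ then lies in $\mathcal C$, and all $\dot E_j$ vanish.

By Theorem 4.1(a), $G(\Theta)$ is the group of orthogonal matrices commuting with $A$. Its Lie algebra consists of exactly these $\Delta$. If $A$ has distinct eigenvalues, each element of $G(\Theta)$ acts by $\pm1$ on each eigenline, so the group is finite. $\square$

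**Theorem 4.6.** After normalization, $E_0=I$. We have $E_{j+2}E_{j+1}^{-1}=A(E_{j+1}E_j^{-1})A^{-1}$. So $\mathcal L(Ac)=0$ if and only if $c$ commutes with $E_1,\dots,E_P$. By Proposition B.1(a), the complexified kernel of $\mathcal L$ is $A\mathcal C$.

On the components of $\mathcal A_\infty$, write $A=\bigoplus A_i\otimes I$, and set
$$c=\bigoplus\frac{\operatorname{tr}A_i}{|A_i|^2}\,I.$$
This matrix is positive definite, because each $A_i$ has positive eigenvalues. The difference $I-Ac$ is orthogonal to every matrix $\bigoplus A_i\otimes c_i'$, that is, to $A\mathcal C$. Hence $B_0=Ac$. Finally, $R^{-1}B_0=Qc$ has polar factor $Q$. $\square$

## Appendix D. Proof of Theorem 4.5

For $A$ as in Appendix B, define the seminorms $\|c\|_k^2=\sum_{j=0}^k|[c,R_j]|^2$. The main step is a uniform version of Proposition B.1(b).

**Proposition D.1.** *Let $\mathcal K$ be a compact set of real matrices with positive eigenvalues. There is a constant $C$ such that $\|\Delta\|_{P-1}\le C\|\Delta\|_{P-2}$ for all $A\in\mathcal K$ and all real skew-symmetric $\Delta$.*

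*Proof.* Otherwise there are $A_\nu\to A$ in $\mathcal K$ and real skew-symmetric $\Delta_\nu$ with $|\Delta_\nu|=1$ and $\|\Delta_\nu\|_{P-1}>\nu\|\Delta_\nu\|_{P-2}$. Below, $R_j$, $Q$ and the seminorms are those of $A_\nu$, while $\mathcal A_k$, $\mathcal C_k$ and $\mathcal C$ are those of the limit $A$.

Fix a free ultrafilter on $\mathbb N$. Limits are taken along it, and $O(\cdot)$ bounds are required to hold on a member of it.

**Step 1: limit algebras.** For a positive sequence $\varepsilon=(\varepsilon_\nu)$, let
$$\mathcal D(k,\varepsilon)=\{\lim c_\nu:\ (c_\nu)\text{ is bounded and }\|c_\nu\|_k=O(\varepsilon_\nu)\}.$$
By the Leibniz rule this is an algebra, and it is closed under complex conjugation. It decreases with $k$ and increases with $\varepsilon$. Let $\mathfrak g(k,\varepsilon)$ be its real skew-symmetric part. Elements of $\mathfrak g(k,\varepsilon)$ can be represented by real skew-symmetric sequences.

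Call $(k,\varepsilon)$ a *jump* if $\mathfrak g(k+1,\varepsilon)\ne\mathfrak g(k,\varepsilon)$. At a jump we have $\lim\varepsilon_\nu=0$, so $\mathcal D(k,\varepsilon)\subset\mathcal C_k$. Moreover,
$$\text{at a jump, some nonscalar real symmetric matrix commutes with }\mathcal D(k,\varepsilon).\tag{14}$$
Otherwise, taking commutators with a basis of $\mathcal D(k,\varepsilon)$ would be injective on traceless real symmetric matrices. It would be uniformly injective for sequences representing that basis. Then $R_0$, and hence every $R_j$, would be scalar up to $O(\varepsilon_\nu)$, and there would be no jump.

**Step 2: a chain of jumps.** Call $(k,\varepsilon)$ *tame* if $\|\Delta\|_{k+1}=O(\|\Delta\|_k+\varepsilon_\nu|\Delta|)$ uniformly over real skew-symmetric $\Delta$. We use three facts.

(i) A jump is not tame. This follows from the definitions.

(ii) If $(k-1,\varepsilon)$ is tame, so is $(k,\varepsilon)$. Indeed, $|[\Delta,R_{k+1}]|\le\|\sigma^{-1}\Delta\|_k$ and $\|\sigma^{-1}\Delta\|_{k-1}\le\|\Delta\|_k$.

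(iii) If $(k,\varepsilon)$ is not tame, then $(k,\varepsilon')$ is a jump for some $\varepsilon'\ge\varepsilon$.

To prove (iii), consider the quadratic forms $q=\|\cdot\|_k^2\le q'=\|\cdot\|_{k+1}^2$ on real skew-symmetric matrices. Let $\mu_i^2$ and $\mu_i'^2$ be their eigenvalues in increasing order. The dimension of $\mathfrak g(k,\varepsilon')$ is the number of $i$ with $\mu_i=O(\varepsilon_\nu')$, and likewise for $k+1$.

If no $\varepsilon'\ge\varepsilon$ gives a jump, the choice $\varepsilon'=\mu_i+\varepsilon$ shows that $\mu_i'=O(\mu_i+\varepsilon_\nu)$ for each $i$. Hence $\det(q'+\varepsilon_\nu^2I)=O(\det(q+\varepsilon_\nu^2I))$. The eigenvalues of the first form relative to the second are at least 1 and have a bounded product. So they are bounded, which is tameness. This proves (iii).

The pair $(P-2,\varepsilon)$ with $\varepsilon_\nu=\|\Delta_\nu\|_{P-1}/\nu$ is not tame. Repeated use of (iii), (i) and (ii) gives sequences $\varepsilon^{(0)}\ge\dots\ge\varepsilon^{(P-2)}$ such that each $(k,\varepsilon^{(k)})$ is a jump. Write $\mathcal D_k=\mathcal D(k,\varepsilon^{(k)})$ and $\mathcal D_k^-=\mathcal D(k+1,\varepsilon^{(k)})$. Then
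$$\mathcal D_0\supsetneq\mathcal D_0^-\supset\mathcal D_1\supsetneq\dots\supset\mathcal D_{P-2}\supsetneq\mathcal D^-_{P-2}.$$
Let $\delta_k$ and $\delta_k^-$ be the values of $\delta$ on the commutants of $\mathcal D_k$ and $\mathcal D_k^-$.

The algebra $\mathcal D_{P-2}$ contains a nonzero real skew-symmetric matrix $J$. By Proposition B.1(b), $J\in\mathcal C$, so $A$ is reducible. Let $d<P$ be as in (11). Then $\delta_{d-1}\ge d-1$.

**Step 3: $\delta_k^->\delta_k$ for $k\ge d-1$.** Suppose that $\delta_k^-=\delta_k$, and write $\varepsilon=\varepsilon^{(k)}$. By Lemma A.1, the two commutants differ only by splitting components of degree one. So there are unit vectors $v,w$ with
$$vv^*,\,ww^*\in\mathcal D_k^-,\qquad vw^*\in\mathcal D_k\setminus\mathcal D_k^-.$$

Represent $vv^*$ by a Hermitian sequence, and take its spectral projection near 1. By the resolvent formula, this gives unit vectors $v_\nu\to v$ with $\|v_\nu v_\nu^*\|_{k+1}=O(\varepsilon_\nu)$. Hence
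$$R_jv_\nu=\alpha_jv_\nu+O(\varepsilon_\nu),\qquad j\le k+1,$$
with real $\alpha_j$ depending on $\nu$. Define $w_\nu$ and $\beta_j$ in the same way.

The identity $R_{j+1}Q=QR_j$ gives $(\alpha_{j+1}-\alpha_j)\,v_\nu^*Qv_\nu=O(\varepsilon_\nu)$ for $j\le k$. Since $vv^*\in\mathcal C_k$, (11) shows that $v_\nu^*Qv_\nu\to1$. So $\alpha_j=\alpha_0+O(\varepsilon_\nu)$ for $j\le k+1$, and similarly $\beta_j=\beta_0+O(\varepsilon_\nu)$.

Finally, let $c_\nu\to vw^*$ with $\|c_\nu\|_k=O(\varepsilon_\nu)$. Evaluating $v_\nu^*[c_\nu,R_0]w_\nu$ gives $\alpha_0-\beta_0=O(\varepsilon_\nu)$. Therefore $\|v_\nu w_\nu^*\|_{k+1}=O(\varepsilon_\nu)$. This means $vw^*\in\mathcal D_k^-$, a contradiction.

**Step 4: the chain cannot exist.** We have $\delta_k^-\le\delta_{k+1}$ and $\delta^-_{P-2}\le P-1$. So Step 3 forces $\delta_k=k$ for $d-1\le k\le P-2$. We now use (4), in which the $m_i$ are the sizes of the simple summands of $\mathcal D_k$.

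For $k=P-2$, the right side of (4) equals 2. By (14), $\mathcal D_{P-2}\neq M_P$, so it has two summands of size one. Then $J$ has exactly two eigenvalues, and after scaling $J^2=-I$. Thus $P$ is even. Also $d\le P/2$, because the eigenspaces of $J$ reduce $A$. By (14), $P\ne2$. Hence $P\ge4$ and $d-1\le P-3$.

For $k=P-3$, the right side of (4) equals 3. The algebra $\mathcal D_{P-3}$ contains $J$, and its real skew-symmetric part has dimension at least 2. This excludes the following possibilities.

- Three summands of size one give a real skew-symmetric part of dimension at most 1.
- With summands of sizes two and one, $J$ would act on the latter as a real scalar.
- A single summand of size three would give $P=3$.

So $\mathcal D_{P-3}\cong M_2$. Its real part is either $M_2(\mathbb R)$ or the quaternions, and the skew-symmetric dimension selects the quaternions. They act irreducibly on $\mathbb R^4$, so $P\ne4$ by (14). Hence $P\ge6$ and $d-1\le P-4$.

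For $k=P-4$, the right side of (4) equals 4. All $m_i$ are even, since $\mathcal D_{P-4}$ contains a unital copy of $M_2$. A block would contribute either 3 or at least 7, while the other components contribute even numbers. So there is no block, and $P=4$. This is a contradiction. $\square$

**From $P+1$ octaves to any octave.** Fix $n$. We claim that, on $\Xi$,
$$|E_n-E_n'|\le C_n\max_{0\le j\le P}|E_j-E_j'|.\tag{15}$$
If not, take a sequence of pairs along which the ratio of the left side to the maximum diverges. Let $\varepsilon_\nu\to0$ denote this maximum. By compactness and Theorem 4.1(a), we may assume that both parameters tend to the same limit.

Normalize each parameter by its own $E_0^{-1/2}$. By (6), $R_j'-R_j=O(\varepsilon_\nu)$ for $j\le P-1$. The matrix $U=Q^*Q'$ tends to $I$, and
$$R'_{j+1}-R_{j+1}=Q(UR_j'U^*-R_j)Q^*.\tag{16}$$
Thus $\|U\|_{P-2}=O(\varepsilon_\nu)$.

The Cayley transform $\Delta=I-2(U+I)^{-1}$ is real skew-symmetric, and
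$$[\Delta,R_j]=2(U+I)^{-1}[U,R_j](U+I)^{-1}.$$
Proposition D.1, applied successively to $\Delta,\sigma^{-1}\Delta,\sigma^{-2}\Delta,\dots$, gives $\|U\|_n=O(\varepsilon_\nu)$. Induction in (16) yields $R_j'-R_j=O(\varepsilon_\nu)$ for all $j\le n$. By (6), $E_n-E_n'=O(\varepsilon_\nu)$. This contradiction proves (15).

**From the spectrum to the covariance.** Let $\mathcal M$ be the map $X\mapsto AXA^*$. On $\Xi$, its eigenvalues lie in a compact subinterval of $(2,8)$. By (1) and (2), $V(t,\Theta)=\varphi_t(\mathcal M)E_0$ for $t\neq0$, where
$$\varphi_t(2^{z+1})=\frac{|t|^z}{2^{j_1(z+1)}\kappa(z)}\int_{\mathbb R}|e^{ix}-1|^2|x|^{-z-1}dx.$$
Each derivative of $\varphi_t$ is bounded on that subinterval, uniformly for $0<|t|\le t_0$.

Let $\sum_{n<2P^2}\gamma_ny^n$ be the Hermite interpolation polynomial of $\varphi_t$ at the eigenvalues of $\mathcal M$ and $\mathcal M'$, counted with multiplicity. Newton's formula shows that its coefficients are uniformly bounded. We have
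$$V(t,\Theta)-V(t,\Theta')=\sum_{n<2P^2}\gamma_n(E_n-E_n'),$$
and (15) completes the proof. $\square$

## Appendix E. Proofs of Lemma 3.1 and Theorems 5.1 and 5.2

**Lemma 3.1.** The fourth derivative of $V(t,\Theta)=t^LV(1,\Theta)$ is $O(t^{-2})$ as $t\to\infty$, uniformly on $\Xi$. Because $\psi$ has two vanishing moments, the covariance of two coefficients at the given octaves is $O(t^{-2})$ in their time separation $t$.

Group the coefficients by time intervals of length $2^{j_2}$. This gives a stationary Gaussian vector sequence with uniformly summable covariances. Up to boundedly many terms, $K_jS(2^j)$ is a partial sum of a quadratic function of this sequence. Isserlis' formula gives the variance bound.

By [6, Theorem 4], for a stationary Gaussian vector sequence with square-summable covariances, the normalized partial sums of a centered square-integrable function of Hermite rank at least 2 are asymptotically normal. The Cramér–Wold device gives the joint limit. $\square$

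**Theorem 5.1.** The inequality $C_N(\widehat\Theta_N)\le C_N(\Theta_0)$ gives
$$|\mathbf E(\widehat\Theta_N)-\mathbf E(\Theta_0)|\le2|\mathbf S-\mathbf E(\Theta_0)|.$$
By Theorem 4.1(a), $\mathbf E$ is a continuous injection on the compact set $\Xi$. Its inverse is therefore continuous, which proves (a). Theorem 4.5 and Lemma 3.1 give (b).

In (c), $\mathbf J$ is injective by Theorem 4.4, so $\widehat\Theta_N-\Theta_0=O_{\mathbb P}(N^{-1/2})$. Expanding the first-order condition gives
$$\widehat\Theta_N-\Theta_0=(\mathbf J^*\mathbf J)^{-1}\mathbf J^*(\mathbf S-\mathbf E(\Theta_0))+O_{\mathbb P}(1/N),\tag{17}$$
and Lemma 3.1 applies. $\square$

**Theorem 5.2.** Let $r=\dim\ker\mathcal L$ at $\Theta_0$. The empirical version of $\mathcal L$ has error $O_{\mathbb P}(N^{-1/2})$. So, with probability tending to one, exactly $r$ of its singular values are at most $N^{-1/4}$.

The projection associated with the $r$ smallest singular values is a smooth function of $\mathbf S$ near $\mathbf E(\Theta_0)$. The remaining steps are also smooth there, because $R^{-1}B_0$ and $\kappa(L)$ are invertible and $A$ has positive eigenvalues. By Theorem 4.6, the composite function takes the value $\Theta_0$ at $\mathbf E(\Theta_0)$. The delta method gives the first claim.

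Let $\widetilde{\mathbf J}$ be the differential of $\mathbf E$ at $\widetilde\Theta_N$. A Taylor expansion shows that the Gauss–Newton update $\widetilde\Theta_N+(\widetilde{\mathbf J}^*\widetilde{\mathbf J})^{-1}\widetilde{\mathbf J}^*(\mathbf S-\mathbf E(\widetilde\Theta_N))$ also satisfies (17). $\square$

## Appendix F. Discussion of Remark 4.3

(i) Normalize so that $E_0=I$. If $\mathcal A_1=M_P$, then agreement at four octaves forces $U=\pm I$ in the proof of Theorem 4.1(a). Positivity excludes $-I$.

The condition that $AA^*$ and $A^2(A^2)^*$ generate $M_P$ is Zariski-open in $A$. It holds when $R$ is diagonal with distinct entries and $Q$ has no zero entry. So it fails only on a null set.

(ii) Let $x_0,\dots,x_{P-1}$ be an orthonormal basis of $\mathbb R^P$, and put $R=I+x_0x_0^*$. Define $Qx_j=x_{j+1}$ for $j\le P-3$, and
$$Qx_{P-2}=\frac{x_0+x_{P-1}}{\sqrt2},\qquad Qx_{P-1}=\frac{x_0-x_{P-1}}{\sqrt2}.$$
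For $j\le2P-4$, the vector $Q^jx_0$ is either equal or orthogonal to $x_{P-2}$. For $j=2P-3$, their inner product is $1/\sqrt2$.

Hence $U=I-2x_{P-2}x_{P-2}^*$ commutes with $R_0,\dots,R_{2P-4}$, but not with $R_{2P-3}$. By (6) and (16), the sequences generated by $RQ$ and $RQU$ agree for $j=0,\dots,2P-2$ and differ at $j=2P-1$.
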